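\documentclass[smallextended,envcountsect]{svjour3}
\usepackage{amsmath,amsfonts,amssymb}
\smartqed

\begin{document}
\title{Order Barriers for Assignment and Linear Programming Approximations of Extremal Copula Integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Order Barriers for Extremal Copula Integrals}
\institute{}
\maketitle

\begin{abstract}
The maximum of an integral over all two-dimensional copulas can be approximated by $n\times n$ assignment problems. Hofer and Iac\`o proved the rate $1/n$ for Lipschitz integrands and suggested that other matrix entries might do better. We prove limits to such improvements, in the worst case over smooth integrands. If each entry is computed stably from a bounded number of neighbouring cells, linearly or not, the best order is exactly two. Our main result needs no locality. A linear program with $m$ fixed equality constraints and polynomially many nonnegative variables, whose objective depends affinely on the integrand, has worst-case error at least $m^{-4-o(1)}$ on the unit ball of $C^s$, however large the fixed number $s$ is. Hence the best order of an affine assignment rule lies between two and four. If the integrand may have a kink along the diagonal, the order is at most three.
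\end{abstract}

\section{Introduction}\label{intro}

If two risks have known marginal distributions but unknown dependence, the largest expected value of a continuous payoff $f$ is, after a change of variables,
\begin{equation*}
 V(f)=\max_{C\in\mathcal C}\int_{[0,1]^2}f(x,y)\,dC(x,y),
\end{equation*}
where $\mathcal C$ is the set of copulas. The same number governs averages along pairs of uniformly distributed sequences \cite{fial}. For supermodular $f$ it is known explicitly, by a result of Tchen \cite{tchen}. In most other cases it has to be computed.\\

Hofer and Iac\`o \cite{hi} replace $f$ by its minimum or maximum on each cell of an $n\times n$ grid and solve the resulting assignment problem. They obtain the error bound $O(1/n)$ for Lipschitz functions and remark that a different step function might converge faster. There appears to be much room for this. If $f$ has $s$ bounded derivatives, its values on the grid determine $f$, and hence $V(f)$, up to $O(n^{-s})$. For a fixed copula, quadrature rules attain this rate. We show that for the maximum over all copulas the order saturates.

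For stable local rules the best worst-case order is exactly two, even after linear extrapolation over a fixed number of grids (Theorems \ref{mid} and \ref{local}). Our main result, Theorem \ref{main}, allows the entries to be arbitrary affine functionals of $f$. More generally, it allows any linear program in standard form with $m$ fixed equations, polynomially many variables and an objective affine in $f$. For every $s$ and $\delta>0$, the worst-case error on the unit ball of $C^s$ is at least a constant times $m^{-4-\delta}$. For a sequence of continuous schemes of this kind, a single infinitely differentiable integrand excludes all orders above four (Corollary \ref{single}). We do not know whether the exponent four is sharp.\\

The method of \cite{hi} was placed in the framework of optimal transport by Iac\`o, Thonhauser and Tichy \cite{itt} and extended to higher dimensions by Preischl \cite{prei}. Discretizations by moments are studied by Alfonsi et al.\ \cite{acel} and by Mula and Nouy \cite{mn}. These papers prove convergence and, in some cases, upper bounds for the error. The hardness results of Ta\c{s}kesen et al.\ \cite{tsk} and of Altschuler and Boix-Adser\`a \cite{ab} need a growing dimension or a growing number of marginals. Counting dimensions gives lower bounds in the plane, but with an exponent that grows with $s$. To our knowledge, no order barrier independent of $s$ was known for general linear programs.\\

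The proof of Theorem \ref{main} builds on the theory of extended formulations. The passage from linear programs to nonnegative factorizations is due to Yannakakis \cite{yan}; see \cite{bfps} for approximations. Chan et al.\ \cite{clrs} refute such factorizations by showing that the factors essentially depend on few coordinates and then testing with a signed density. Our density is of the kind used for parity constraints by Grigoriev \cite{grig}. Knapsack polytopes are known to require large formulations \cite{pv}. We add two ingredients. Lemma \ref{embed} represents subset sum problems by smooth integrands on the square. Lemma \ref{rank} yields a lower bound for the number of equations, even if the number of variables is an arbitrarily large fixed power of it.\\

Section \ref{mainsec} contains these results and their proofs. In Section \ref{appl} we treat arbitrary point sets and payoffs with a kink.

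\section{Main Results}\label{mainsec}

We identify a copula with a probability measure on $[0,1]^2$ whose marginals are uniform. In particular, for continuous functions $\varphi,\psi$,
\begin{equation}\label{dual}
 f(x,y)\le\varphi(x)-\varphi(y)+\psi(x)\ \text{ on }[0,1]^2
 \quad\Longrightarrow\quad V(f)\le\int_0^1\psi(x)\,dx .
\end{equation}
Smooth means infinitely differentiable, and $\|f\|_s$ is the largest supremum norm of a partial derivative of $f$ of order at most $s$. The error of a method $S$ is
\begin{equation*}
 \mathrm{err}_s(S)=\sup\{|S(f)-V(f)| : f\text{ smooth},\ \|f\|_s\le1\}.
\end{equation*}

\begin{definition}[Local rule]
An assignment rule of size $n$ associates a real $n\times n$ matrix $(a_{ij}(f))$ with every smooth $f$ and returns
\begin{equation*}
 S(f)=\max_\pi\frac1n\sum_{i=1}^n a_{i,\pi(i)}(f),
\end{equation*}
where $\pi$ runs through all permutations. Put $x_i=(i-\frac12)/n$, fix $R\ge1$ and let $N_{ij}$ consist of the points of the square within distance $R/n$ of $(x_i,x_j)$ in the maximum norm. The rule is called $R$-local if $a_{ij}(f)$ depends only on the restriction of $f$ to $N_{ij}$ and the stability condition
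\begin{equation}\label{stable}
 |a_{ij}(f)-f(x_i,x_j)|\le R\Big(\max_{N_{ij}}f-\min_{N_{ij}}f\Big)
\end{equation}
holds.
\end{definition}

The minimum, maximum and corner rules of \cite{hi} are $1$-local. The definition also covers every linear stencil which is exact on constants and whose width and total absolute weight are bounded. We begin with an elementary benchmark.

\begin{theorem}\label{mid}
The midpoint rule $a_{ij}(f)=f(x_i,x_j)$ satisfies $\mathrm{err}_2(S)\le n^{-2}$.
\end{theorem}

\begin{proof}
Let $\|f\|_2\le1$. The first order Taylor remainder of $f$ for an increment $(\xi,\eta)$ is at most $\xi^2+\eta^2$ in modulus. Spreading the mass of an optimal permutation uniformly over its cells therefore gives $V(f)\ge S(f)-1/(6n^2)$.

Conversely, let $(X,Y)$ be distributed according to an optimal copula. If $X\in[x_i,x_{i+1}]$, choose $X'\in\{x_i,x_{i+1}\}$ at random with conditional mean $X$. If $X\notin[x_1,x_n]$, let $X'$ be the nearest midpoint. Then $X'$ is uniform on the midpoints, and
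\begin{equation*}
 \mathbb E(X'-X)^2\le\frac1{4n^2},\qquad
 \mathbb E\big|\mathbb E[X'-X\mid X,Y]\big|=\frac1{4n^2}.
\end{equation*}
Define $Y'$ in the same way. Taylor's formula gives $\mathbb Ef(X',Y')\ge V(f)-n^{-2}$, and the Birkhoff--von Neumann Theorem gives $\mathbb Ef(X',Y')\le S(f)$. \qed
\end{proof}

A fixed family with two parameters shows that no local rule has a higher order. Choose smooth functions $b_1,b_2$ with integral one, supported in $[\frac18,\frac38]$ and $[\frac58,\frac78]$, respectively. For $t=(t_1,t_2)\in[0,1]^2$ put
\begin{equation*}
 f_t(x,y)=\cos2\pi(y-x)-1+\big(t_1b_1(x)+t_2b_2(x)\big)\sin2\pi(y-x).
\end{equation*}
This family is bounded in every norm $\|\cdot\|_s$.

\begin{theorem}\label{local}
For all $R,J\ge1$ there are $c>0$ and $n_0$ with the following property. If $S_1,\dots,S_J$ are $R$-local rules with sizes between $n_0$ and $n$, and $\mu_1,\dots,\mu_J$ are real numbers, then for some $t\in[0,1/n]^2$
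\begin{equation*}
 \Big|\sum_{j=1}^J\mu_jS_j(f_t)-V(f_t)\Big|\ge\frac c{n^2}.
\end{equation*}
\end{theorem}

\begin{proof}
Write $\bar t=t_1+t_2$. We first show that
\begin{equation}\label{quad}
 V(f_t)=\tfrac12\bar t^{\,2}+O(\bar t^{\,3})\qquad(t\to0).
\end{equation}
The best rotation $y=x+z\bmod1$ yields the value $\sqrt{1+\bar t^{\,2}}-1$. For the upper bound, let $\varphi$ be a periodic primitive of $2\pi(\bar t-t_1b_1-t_2b_2)$, and let $z\equiv y-x\bmod1$ with $|z|\le\frac12$. Then
\begin{equation*}
 \varphi(x)-\varphi(y)=\big(t_1b_1(x)+t_2b_2(x)-\bar t\,\big)\sin2\pi z+O(\bar tz^2).
\end{equation*}
Since $1-\cos2\pi z\ge8z^2$, there is a number $a=1-O(\bar t)$ such that
\begin{equation*}
 f_t(x,y)-\varphi(x)+\varphi(y)\le a(\cos2\pi z-1)+\bar t\sin2\pi z\le\sqrt{a^2+\bar t^{\,2}}-a .
\end{equation*}
Now \eqref{quad} follows from \eqref{dual}.

Next consider one $R$-local rule $S$ of size $k$, where $16R<k\le n$. Let $t\in[0,1/n]^2$ and let $\pi_t$ be an optimal permutation. If $d\equiv j-i\bmod k$ and $|d|\le k/2$, the gradient of $f_t$ is $O((|d|+1)/k)$ on $N_{ij}$. Thus \eqref{stable} gives
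\begin{equation*}
 k^2a_{ij}(f_t)\le-8d^2+O(|d|+1),\qquad k^2a_{ii}(f_t)=O(1).
\end{equation*}
Regard $i\mapsto\pi_t(i)$ as a move of shortest length $d_i$ around the cycle $\mathbb Z/k\mathbb Z$. Comparison of $\pi_t$ with the identity shows that $\sum_i d_i^2\le c_1k$, where $c_1$ depends only on $R$.

Put $D=\lceil64c_1\rceil$ and call the space between $u$ and $u+1$ the gap $u$. The moves longer than $D$ cross at most $\sum_i d_i^2/D\le k/64$ gaps. Hence, for at least half of the integer pairs $(u,v)$ with
\begin{equation*}
 0\le u\le\frac k{16},\qquad\frac{7k}{16}\le v\le\frac{9k}{16},
\end{equation*}
no such move crosses the gap $u$ or the gap $v$. For these pairs, the set $U=\{u+1,\dots,v\}$ differs from $\pi_t(U)$ only within distance $D$ of the two gaps. This leaves at most $2^{4D}$ possibilities for $\pi_t(U)$. By averaging, every finite set of parameters has a subset of relative size at least $2^{-4D-1}$ on which $\pi_t(U)=U'$ for fixed sets $U,U'$.

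On this subset, $kS(f_t)$ is the sum of the values of the best assignment of $U$ to $U'$ and of the best assignment between their complements. By locality the rows in $U$ do not depend on $t_2$, and the other rows do not depend on $t_1$. So on this subset $S(f_t)$ is a function of $t_1$ plus a function of $t_2$.

Start with the grid $\{1/(Pn),\dots,P/(Pn)\}^2$ and apply this to $S_1,\dots,S_J$ in turn. A subset of density at least $2^{-J(4D+1)}$ remains. For a large integer $P=P(R,J)$ it contains the corners of an axis-parallel rectangle, since a set without such corners has $O(P^{3/2})$ points \cite{kst}. The alternating sum of $\sum_j\mu_jS_j(f_t)$ over these corners is zero. By \eqref{quad}, that of $V(f_t)$ is at least $(Pn)^{-2}-O(n^{-3})$. The claim follows for large $n_0$. \qed
\end{proof}

Locality is preserved when $S(f)$ is replaced by $S(\epsilon f)/\epsilon$ with $\epsilon>0$. Hence the theorem also bounds $\mathrm{err}_s$ from below by a multiple of $n^{-2}$, for every $s$. Its proof is a rectangle argument of the kind used in communication complexity, and it fails once an entry may see the whole integrand. We turn to this case.

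\begin{definition}[Linear scheme]
A linear scheme with $m$ equations and $N$ variables is a method of the form
\begin{equation*}
 S(f)=\max\Big\{\sum_{i=1}^N c_i(f)z_i : Az=b,\ z\ge0\Big\},
\end{equation*}
where $A\in\mathbb R^{m\times N}$ and $b\in\mathbb R^m$ do not depend on $f$ and the $c_i$ are affine functionals. If the program is infeasible or unbounded, the error is infinite.
\end{definition}

An assignment rule with affine entries is a linear scheme with $m=2n$ and $N=n^2$. So is a transportation problem with arbitrary nodes and weights. By duality, the definition also covers methods which seek the transport potentials in a fixed space of dimension $m$ and impose $N$ linear inequalities on them.\\

The lower bound rests on two lemmas. The first one turns a subset sum problem into a smooth integrand. Consider a directed graph on the nodes $1,\dots,\nu$, without loops or multiple arcs, which contains the arc $e_0=(\nu,1)$. Assume that the other arcs form an acyclic graph in which every node lies on a path from $1$ to $\nu$. Such a path, followed by $e_0$, is called a tour. Each arc has an integer label $a(e)$, with $a(e_0)=0$, and a real reward $\rho(e)$. Both are extended additively to paths and tours. Along every tour let
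\begin{equation*}
 \sum|a(e)|\le B,\qquad\sum|\rho(e)|\le\tfrac12,
\end{equation*}
where $B\ge1$. A tour $P$ is balanced if $a(P)=0$. We assume that balanced tours exist and denote their largest reward by $H(\rho)$.

Put $\ell=1/(20\nu)$ and $h=\ell/B$, and let $0<\tau\le h^2$. Place the node $v$ at $p_v=(v-\frac12)/\nu$. Fix a smooth function $\chi\colon\mathbb R\to[0,1]$ which equals one on $[-2,2]$ and vanishes outside $[-3,3]$. For $e=(v,v')$ set
\begin{gather*}
 \chi_e(x,y)=\chi\Big(\frac{x-p_v}\ell\Big)\chi\Big(\frac{y-p_{v'}}\ell\Big),\qquad d_e=p_{v'}-p_v+ha(e),\\
 r_e(x)=\tau\rho(e)\quad(e\ne e_0),\qquad
 r_{e_0}(x)=\tau\Big(1+\rho(e_0)-32\frac{(x-p_\nu)^2}{h^2}\Big).
\end{gather*}
The supports of the $\chi_e$ are disjoint and do not meet the diagonal. We define
\begin{equation}\label{frho}
 f_\rho(x,y)=-\Big(1-\sum_e\chi_e\Big)(y-x)^2+\sum_e\chi_e\,\big(r_e(x)-(y-x-d_e)^2\big).
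\end{equation}
This function is affine in $\rho$. Since $\tau\le h^2$, the quadratic polynomials in \eqref{frho} have bounded coefficients. Thus $\|f_\rho\|_s\le c_s\nu^s$, where $c_s$ depends only on $s$. Note that $B$ does not enter this bound.

\begin{lemma}\label{embed}
With $\kappa=\int_{\mathbb R}\max(1-32z^2,0)\,dz$ we have
\begin{equation*}
 0\le V(f_\rho)-\kappa\tau h\,(1+H(\rho))^{3/2}\le\frac{\tau^2}{h^2}.
\end{equation*}
\end{lemma}

\begin{proof}
Write $H=H(\rho)$ and define $\psi(p_\nu+\xi)=\tau\max(1+H-32\xi^2/h^2,0)$. The integral of $\psi$ is $\kappa\tau h(1+H)^{3/2}$, and the interval $Z=\{\xi:\psi(p_\nu+\xi)>0\}$ lies in $[-h/4,h/4]$.

Take a balanced tour with reward $H$. For a node $v$ on it, let $A_v$ be the sum of the labels from $1$ to $v$, so that $A_1=A_\nu=0$. Translate each interval $p_v+hA_v+Z$ onto the next one along the tour and fix all other points. The graph of this map carries a copula, a shuffle of $M$. On the piece belonging to an arc $e$ we have $\chi_e=1$ and $y-x=d_e$, while $f_\rho$ vanishes on the diagonal. The integral of $f_\rho$ is therefore $\int\psi$, which proves the first inequality.

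For the second one, put $\Lambda=2\tau/h$ and
\begin{equation*}
 \varphi(p_v+\xi)=\max_P\big(\tau\rho(P)-\Lambda|\xi+ha(P)|\big),\qquad|\xi|\le4\ell,
\end{equation*}
where $P$ runs through the paths from $v$ to $\nu$ which avoid $e_0$. In particular $\varphi(p_\nu+\xi)=-\Lambda|\xi|$. On each of these $\nu$ intervals $\varphi$ is $\Lambda$-Lipschitz and bounded in modulus by $6\Lambda\ell$. The gaps between the intervals have length $12\ell$. Interpolating linearly in the gaps and extending by constants, we obtain a $\Lambda$-Lipschitz function on $\mathbb R$. Consequently
\begin{equation}\label{lip}
 -(y-x)^2\le\varphi(x)-\varphi(y)+\tau^2/h^2\qquad(x,y\in\mathbb R).
\end{equation}

We claim that for $e=(v,v')$ and $|x-p_v|\le3\ell$,
\begin{equation}\label{bell}
 r_e(x)+\varphi(x+d_e)-\varphi(x)\le\psi(x).
\end{equation}
If $e\ne e_0$, the left side is nonpositive, since $e$ followed by a path from $v'$ is a path from $v$. If $e=e_0$ and $x=p_\nu+hz$, the left side is $\tau$ times the maximum over all tours $P$ of
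\begin{equation*}
 1+\rho(P)-32z^2+2|z|-2|z+a(P)|.
\end{equation*}
For $|z|\ge\frac14$ this is at most $\frac32+2|z|-32z^2\le0$. For $|z|\le\frac14$ it is at most $1+H-32z^2$. This is clear for balanced tours. For the other tours, $|a(P)|\ge1$ gives $2|z|-2|z+a(P)|\le-1$, and $\rho(P)-1\le-\frac12\le H$. So \eqref{bell} holds.

Applying \eqref{lip} to the pair $(x+d_e,y)$, we obtain on the support of $\chi_e$
\begin{equation}\label{piece}
 r_e(x)-(y-x-d_e)^2\le\varphi(x)-\varphi(y)+\psi(x)+\tau^2/h^2 .
\end{equation}
At every point $f_\rho$ is a convex combination of the left sides of \eqref{lip} and \eqref{piece}. Since $\psi\ge0$, \eqref{dual} completes the proof. \qed
\end{proof}

The second lemma provides a hard subset sum problem. Fix $0<\gamma<\frac12$ and an integer $K\ge1$, and choose in this order the constants
\begin{equation*}
 r=\lceil9/\gamma\rceil,\qquad d=\lceil6(K+2)/\gamma\rceil,\qquad L=rd,\qquad\text{a prime }p\ge L^{1/\gamma}.
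\end{equation*}
For a large integer $k$ put $G=\mathbb F_p^k$, $Q=p^k$, $q=\lceil Q^\gamma\rceil$ and $\zeta=Q^{-\gamma/3}$, so that $\zeta^r\le Q^{-3}$. Write $[q]=\{1,\dots,q\}$ and $\mathrm e(u)=\exp(2\pi\mathrm iu/p)$. We fix $g_1,\dots,g_q\in G$ such that
\begin{equation}\label{bias}
 \Big|\frac1q\sum_{u=1}^q\mathrm e(\omega\cdot g_u)\Big|\le\zeta\qquad\text{for all }\omega\in G\setminus\{0\}.
\end{equation}
As in \cite{ar}, a random choice works: by Hoeffding's inequality it fails with probability at most $4Q\exp(-q\zeta^2/4)$, which tends to zero. Let
\begin{equation*}
 \mathcal W=\Big\{w\in[q]^L:\sum_lg_{w_l}=0\Big\},\qquad
 \Sigma=\Big\{\sigma\in\mathbb F_p^L:\sum_l\sigma_l=1\Big\},
\end{equation*}
and $\mathcal T=G\times\Sigma$. By Fourier inversion and \eqref{bias}, the density of $\mathcal W$ in $[q]^L$ is at least $Q^{-1}-\zeta^L\ge1/(2Q)$. For $t=(\omega,\sigma)\in\mathcal T$ and $w\in[q]^L$ define
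\begin{equation*}
 y(t,w)=(\sigma_l+\omega\cdot g_{w_l})_{l=1}^L\in\mathbb F_p^L .
\end{equation*}
We write $|y|$ for the number of nonzero coordinates of $y$. If $w\in\mathcal W$, then $y(t,w)\in\Sigma$, and so $|y(t,w)|\ge1$.

\begin{lemma}\label{rank}
Let $k$ be sufficiently large. Let $F(t,w)=\sum_i\alpha_i(t)\beta_i(w)$ be a sum of at most $Q^K$ terms, with nonnegative functions $\alpha_i$ on $\mathcal T$ and $\beta_i$ on $\mathcal W$. If the $\alpha_i$ span a space $E$ of dimension at most $Q^{1-\gamma}$, then
\begin{equation*}
 \max_{t\in\mathcal T,\,w\in\mathcal W}\big|F(t,w)-(|y(t,w)|-1)\big|\ge\tfrac12p^{-L}.
\end{equation*}
\end{lemma}

\begin{proof}
Suppose the contrary. Then $0\le F\le L$. The symbols $\mathbb E_t$ and $\mathbb E_w$ denote averages over $\mathcal T$ and $\mathcal W$, and $o(1)$ refers to $k\to\infty$.

Call $j\in\mathbb F_p^L$ \emph{short} if $|j|<r$, and \emph{long} if no vector $j+(u,\dots,u)$ with $u\in\mathbb F_p$ is short. Put
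\begin{equation*}
 D(y)=\sum_{j\text{ short}}\mathrm e(j\cdot y).
\end{equation*}
This function is real and bounded by $p^L$. Fix $w\in\mathcal W$. Then $y=y(t,w)$ is uniform on $\Sigma$, so $\mathbb E_t\,\mathrm e(j\cdot y)=0$ unless $j$ is a constant vector. The function $|y|-1$ on $\mathbb F_p^L$ is a combination of characters with $|j|\le1$. Since $2\le r<L$, the average $\mathbb E_tD(y)(|y|-1)$ is the sum of their coefficients. This sum is the value of the function at $y=0$, namely $-1$. It follows that
\begin{equation}\label{neg}
 \mathbb E_w\mathbb E_t\,D(y(t,w))F(t,w)\le-\tfrac12 .
\end{equation}
We shall show that the left side is at least $-o(1)$. Put
\begin{equation*}
 \bar\alpha_i=\mathbb E_t\alpha_i(t),\qquad
 \hat\alpha_i(j,w)=\mathbb E_t\,\alpha_i(t)\,\mathrm e(j\cdot y(t,w))\qquad(w\in[q]^L),
\end{equation*}
and note that $\sum_i\beta_i(w)\bar\alpha_i\le L$ for $w\in\mathcal W$.\\

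\emph{Step 1: long vectors.} Let $j$ be long and put $X(w)=\sum_lj_lg_{w_l}$. For $(\xi,\xi')\in G^2\setminus\{0\}$, all indices $l$ with $j_l\xi+\xi'=0$ have the same value $j_l$. Hence $j_l\xi+\xi'\ne0$ for at least $r$ indices. By Fourier inversion and \eqref{bias}, the set of $w\in\mathcal W$ with a prescribed value of $X(w)$ has density at most $Q^{-2}+\zeta^r\le2Q^{-2}$ in $[q]^L$. Its density in $\mathcal W$ is thus at most $4/Q$.

The functions $\phi_x(\omega,\sigma)=\mathrm e(j\cdot\sigma+\omega\cdot x)$, $x\in G$, are orthonormal with respect to $\mathbb E_t$. If $\Pi$ is the orthogonal projection onto the complex span of $E$, then $\sum_x\|\Pi\phi_x\|_{L^2}^2\le\dim E$. For fixed $w$, choose complex numbers $\epsilon_i$ of modulus one with $\epsilon_i\hat\alpha_i(j,w)\ge0$. The function $\sum_i\epsilon_i\beta_i(w)\alpha_i$ lies in that span, as does its conjugate, and its modulus is at most $F(\cdot,w)\le L$. Therefore
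\begin{equation*}
 \sum_i\beta_i(w)|\hat\alpha_i(j,w)|\le L\,\|\Pi\phi_{X(w)}\|_{L^2}.
\end{equation*}
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{long}
 \mathbb E_w\sum_i\beta_i(w)|\hat\alpha_i(j,w)|\le L\sqrt{4\dim E/Q}=o(1).
\end{equation}

\emph{Step 2: concentrated factors.} Call $i$ \emph{concentrated} if $\max\alpha_i>Q^{1-\gamma/2}\bar\alpha_i$. The vectors $(\alpha_i(t))_i$, $t\in\mathcal T$, span a space of dimension $\dim E$. Choose among them a basis of maximal volume, indexed by $\mathcal T_0\subset\mathcal T$. By Cramer's rule each of the vectors has coordinates in $[-1,1]$ with respect to this basis. Thus $\max\alpha_i\le\sum_{t\in\mathcal T_0}\alpha_i(t)$, and so $\sum_i\beta_i(w)\max\alpha_i\le LQ^{1-\gamma}$. For every $w\in\mathcal W$ we get
\begin{equation}\label{conc}
 \sum_{i\text{ concentrated}}\beta_i(w)\bar\alpha_i\le LQ^{-\gamma/2}=o(1).
\end{equation}

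\emph{Step 3: short vectors.} Suppose that $i$ is not concentrated. Call $j$ \emph{heavy} for $(i,w)$ if $|\hat\alpha_i(j,w)|>\zeta^{1/4}\bar\alpha_i$. Call $(i,w)$ \emph{bad} if the supports of the heavy short vectors cover $\{1,\dots,L\}$.

Let $w$ be uniform on all of $[q]^L$. If $j_l\ne0$ and the coordinates other than $w_l$ are fixed, then
\begin{equation*}
 \hat\alpha_i(j,w)=\sum_{\omega\in G}\mu(\omega)\,\mathrm e(j_l\,\omega\cdot g_{w_l}),
\end{equation*}
where $\sum|\mu(\omega)|\le\bar\alpha_i$ and $\max|\mu(\omega)|\le Q^{-\gamma/2}\bar\alpha_i$. By \eqref{bias}, the mean of $|\hat\alpha_i(j,w)|^2$ over $w_l$ is at most $(Q^{-\gamma/2}+\zeta)\bar\alpha_i^2\le2\zeta\bar\alpha_i^2$. So $j$ is heavy with conditional probability at most $2\zeta^{1/2}$.

If $(i,w)$ is bad then, since $L=rd$, we can successively choose $d$ heavy short vectors, each with a nonzero coordinate outside the supports of its predecessors. Fix such a sequence of vectors. The heaviness of $j$ depends only on the coordinates of $w$ in the support of $j$. Integrating over the new coordinates in reverse order, we see that all $d$ vectors are heavy with probability at most $(2\zeta^{1/2})^d\le2^dQ^{-K-2}$. There are at most $p^{Ld}$ sequences. Hence, for each $i$, the pair $(i,w)$ is bad for a proportion $O(Q^{-K-1})$ of the $w\in\mathcal W$. As $\beta_i(w)\bar\alpha_i\le L$, summation over $i$ gives
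\begin{equation}\label{bad}
 \mathbb E_w\sum_{i:\,(i,w)\text{ bad}}\beta_i(w)\bar\alpha_i=O(1/Q).
\end{equation}

\emph{Step 4: positivity.} Let $w\in\mathcal W$, and suppose that $i$ is not concentrated and $(i,w)$ is not bad. Choose a coordinate $l$ outside the supports of all heavy short vectors. The function
\begin{equation*}
 D_l(y)=\sum_{j:\,j_l=0}\mathrm e(j\cdot y)
\end{equation*}
is nonnegative. The difference $D-D_l$ is a signed sum of at most $p^L$ distinct characters. Each of them belongs either to a short vector with $j_l\ne0$, or to a vector with $j_l=0$ which is not short. In the second case, either $j$ is long, or $j'=j+(u,\dots,u)$ is short for some $u\ne0$. Then $j'_l\ne0$, and $|\hat\alpha_i(j,w)|=|\hat\alpha_i(j',w)|$ because $y(t,w)\in\Sigma$. Consequently
\begin{equation*}
 \mathbb E_t\,\alpha_i(t)D(y(t,w))\ge-p^L\zeta^{1/4}\bar\alpha_i-\sum_{j\text{ long}}|\hat\alpha_i(j,w)|.
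\end{equation*}
For all other pairs $(i,w)$ we use the trivial lower bound $-p^L\bar\alpha_i$. Multiply by $\beta_i(w)$, sum over $i$ and average over $w$. By \eqref{long}, \eqref{conc} and \eqref{bad} the result is at least $-o(1)$, which contradicts \eqref{neg}. \qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
For all integers $s,K\ge1$ and every $\delta>0$ there is $c>0$ such that, for all $m\ge1$, every linear scheme $S$ with at most $m$ equations and at most $m^K$ variables satisfies
\begin{equation*}
 \mathrm{err}_s(S)\ge c\,m^{-4-\delta}.
\end{equation*}
\end{theorem}

\begin{proof}
The class of schemes grows with $m$, so we may assume that $m$ is large. We may also assume that the error is finite. Choose $0<\gamma<\frac12$ with
\begin{equation*}
 \frac{4+(8+s)\gamma}{1-\gamma}\le4+\delta .
\end{equation*}
We use the notation of Lemma \ref{rank}, with the least $k$ for which $Q^{1-\gamma}\ge2m$. Implied constants depend only on $s,K,\gamma$.

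\emph{The integrands.} We form a graph from a first node, $L$ layers which are copies of $[q]$, one layer $\{0,\dots,L-1\}^k$ and a last node. Consecutive layers are joined completely, and the return arc $e_0$ is added. For an integer vector $v$ write $\iota(v)=\sum_{i=1}^kv_i(Lp)^{i-1}$, and represent each $g_u$ in $\{0,\dots,p-1\}^k$. An arc entering a copy of $u\in[q]$ has label $\iota(g_u)$. An arc entering $v\in\{0,\dots,L-1\}^k$ has label $-\iota(pv)$. The other labels are zero.

All coordinates of $\sum_lg_{w_l}$ and of $pv$ lie in $\{0,\dots,Lp-1\}$. So the tour through $w_1,\dots,w_L,v$ is balanced precisely when these two integer vectors agree. Thus the balanced tours correspond to the elements of $\mathcal W$. We can take $B=2(Lp)^k$. Since $L^k\le Q^\gamma$,
\begin{equation}\label{sizes}
 \nu=O(Q^\gamma),\qquad h^{-1}=O(Q^{1+2\gamma}).
\end{equation}

For $\lambda\in[-3,3]^{L\times q}$ put
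\begin{equation*}
 \lambda(w)=\sum_l\lambda_{l,w_l},\qquad H^*(\lambda)=\max_{w\in\mathcal W}\lambda(w).
\end{equation*}
Let $0<\theta\le1/(12L)$. Give the reward $\theta\lambda_{l,u}$ to the arcs entering $u$ in the $l$-th copy of $[q]$, and zero to all other arcs. With $\tau=\theta^2h^3$, Lemma \ref{embed} yields
\begin{equation}\label{expand}
 V(f_\rho)=\kappa\tau h\big(1+\tfrac32\theta H^*(\lambda)+O(\theta^2)\big).
\end{equation}
Apply $S$ to $f_\rho/(c_s\nu^s)$. Multiply the objective by $c_s\nu^s$, subtract $\kappa\tau h$ and divide by $\frac32\kappa\tau h\theta$. We obtain a function $\Psi(\lambda,z)$, affine in each argument, whose maximum $S^*(\lambda)$ over the feasible set satisfies
\begin{equation}\label{eta}
 \eta:=\sup_\lambda|S^*(\lambda)-H^*(\lambda)|=O\Big(\theta+\frac{\nu^s\,\mathrm{err}_s(S)}{\theta\tau h}\Big).
\end{equation}

\emph{The factorization.} For $w\in\mathcal W$, let $\lambda^w$ have the entry $2$ at the positions $(l,w_l)$ and zero elsewhere, and let $z^w$ maximize $\Psi(\lambda^w,\cdot)$. Consider the affine function $\Delta(\lambda)=\Psi(\lambda,z^w)-\lambda(w)$. If $\|\lambda\|_\infty\le1$, then $w$ attains the maximum in $H^*(\lambda^w\pm\lambda)$. Therefore $\Delta(\lambda^w\pm\lambda)\le\eta$ and $|\Delta(\lambda^w)|\le\eta$. So the linear part of $\Delta$ is bounded by $2\eta$ on the unit cube, and
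\begin{equation}\label{vertex}
 |\Psi(\lambda,z^w)-\lambda(w)|\le7\eta\qquad\text{whenever }\|\lambda\|_\infty\le1 .
\end{equation}

For $t=(\omega,\sigma)\in\mathcal T$, put $\lambda^t_{l,u}=-1$ if $\sigma_l+\omega\cdot g_u\ne0$ and $\lambda^t_{l,u}=0$ otherwise. Then $\lambda^t(w)=-|y(t,w)|$ and $H^*(\lambda^t)\le-1$. By \eqref{eta} and \eqref{vertex}, the function
\begin{equation*}
 F(t,w)=\big(-1-H^*(\lambda^t)\big)+\big(S^*(\lambda^t)-\Psi(\lambda^t,z^w)\big)
\end{equation*}
differs from $|y(t,w)|-1$ by at most $8\eta$.

Let $\Psi_i(\lambda)$ be the coefficient of $z_i$ in $\Psi$, let $A_i$ be the $i$-th column of $A$, and let $\xi(t)$ be an optimal dual solution for $\lambda^t$. Linear programming duality gives
\begin{equation*}
 S^*(\lambda^t)-\Psi(\lambda^t,z^w)=\sum_{i=1}^N\alpha_i(t)z^w_i,\qquad
 \alpha_i(t)=\xi(t)\cdot A_i-\Psi_i(\lambda^t)\ge0 .
\end{equation*}
Together with $\alpha_0(t)=-1-H^*(\lambda^t)$ and $\beta_0=1$, this represents $F$ by at most $m^K+1\le Q^K$ products of nonnegative functions. All the $\alpha_i$ lie in the span of $\alpha_0$, the constants, and the coordinates of $\xi(t)$ and $\lambda^t$. For large $m$ this span has dimension at most $m+Lq+2\le Q^{1-\gamma}$. Lemma \ref{rank} therefore gives $\eta\ge p^{-L}/16$.

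Finally we fix $\theta$ so small, independently of $m$, that the first term in \eqref{eta} contributes at most half of this amount. Then $\mathrm{err}_s(S)$ is at least a constant times $h^4\nu^{-s}$. By \eqref{sizes} it is at least a constant times $Q^{-4-(8+s)\gamma}$. Since $Q=O(m^{1/(1-\gamma)})$, the theorem follows. \qed
\end{proof}

Some restriction on the number of variables is necessary. With the single equation $\sum z_i=1$ and $c_i(f)=\int f\,dC_i$, where the $C_i$ form a sufficiently fine net of copulas, the error can be made arbitrarily small.\\

The integrands above depend on $m$. The next result removes this dependence. Its continuity assumption holds, for example, if the feasible sets are nonempty and bounded and the $c_i(f)$ are finite linear combinations of values and derivatives of $f$.

\begin{corollary}\label{single}
Fix $K$. For each $m$ let $S_m$ be a linear scheme with at most $m$ equations and $m^K$ variables which is finite and continuous on $C^\infty([0,1]^2)$. Then there is a smooth $f$ such that, for every $\delta>0$,
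\begin{equation*}
 \limsup_{m\to\infty}m^{4+\delta}\,|S_m(f)-V(f)|=\infty .
\end{equation*}
\end{corollary}

\begin{proof}
Fix a smooth nondecreasing function $T$ which is the identity on $[0,1]$ and is constant on $]-\infty,-1]$ and on $[2,\infty[$. Extend the integrands of the preceding proof to $\mathbb R^2$ by writing $(T(y)-T(x))^2$ for $(y-x)^2$ in \eqref{frho}. Let $f^j_\rho$ be the result of composing both variables with the increasing affine map that takes $I_j=[2^{-j},2^{1-j}]$ onto $[-1,2]$. The function $\varphi$ in Lemma \ref{embed} satisfies $\varphi\circ T=\varphi$. So the lemma holds for $f^j_\rho$ on $[0,1]^2$, with $\kappa$ replaced by $\kappa|I_j|/3$.

On the support of $\chi_e$ we have $|y-x|\ge14\ell$ and $|y-x-d_e|\le7\ell$, and $r_e\ge-\ell^2$ for large $m$. Hence $f^j_\rho$ is the sum of a supermodular function and a nonnegative function supported in $I_j^2$. Let $a$ be an endpoint of $I_j$. A copula gives equal mass to $[0,a[\,\times\,]a,1]$ and to $]a,1]\times[0,a[$. Pairing these masses and exchanging their second coordinates does not decrease the integral of either summand. So $f^j_\rho$ has an optimal copula carried by $I_j^2$ and the two diagonal squares below and above it. On those two squares $f^j_\rho$ vanishes. Combining the optimal measures on the squares $I_j^2$ and using subadditivity, we see that $V$ is additive on finite positive combinations of such functions with distinct $j$.

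Put $F_0=0$ and suppose that $F_{j-1}$ is a positive combination of such functions with indices below $j$. Let $s_j\in\mathbb N$ and $\epsilon_j>0$ be arbitrary. We apply the proof of Theorem \ref{main}, with $\delta=1/(2j)$, to the method $g\mapsto S_m(F_{j-1}+g)-V(F_{j-1})$ and the family $f^j_\rho$. For a sufficiently large $m_j>m_{j-1}$ it provides a positive multiple $g$ of some $f^j_\rho$, with $\|g\|_{s_j}\le\epsilon_j$, such that $F_j=F_{j-1}+g$ satisfies
\begin{equation*}
 |S_{m_j}(F_j)-V(F_j)|>m_j^{-4-1/j}.
\end{equation*}
By continuity this inequality persists in a neighbourhood of $F_j$. Choosing the later $s_i$ large and the later $\epsilon_i$ small, we make the sequence $(F_i)$ converge in $C^\infty$ to a function $f$ which lies in all these neighbourhoods. \qed
\end{proof}

\section{Applications}\label{appl}

We describe two situations in which the exponent four can be lowered.

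\subsection{Uniform Distribution Theory}

To estimate the extremal limits studied in \cite{fial}, one may take the first $n$ terms of two sequences and maximize the average of $f$ over all rearrangements. One may also use weighted nodes, such as those of Gaussian quadrature. For these methods positivity alone forces the barrier of order two, much as in Korovkin's theory of positive operators.

\begin{proposition}
Let $n\ge2$ and let $\mu_{ij}$, $1\le i,j\le n$, be probability measures on the square. Let $S(f)$ be the maximum of $\sum z_{ij}\int f\,d\mu_{ij}$ over the nonnegative matrices whose row and column sums are two prescribed probability vectors. Then one of the functions $f_\vartheta(x,y)=\sin(2\pi(x+y)+\vartheta)$ satisfies
\begin{equation*}
 V(f_\vartheta)-S(f_\vartheta)\ge1-\frac n\pi\sin\frac\pi n=\frac{\pi^2}{6n^2}+O(n^{-4}).
\end{equation*}
\end{proposition}

\begin{proof}
A shuffle of $M$ can keep $x+y$ at any prescribed value modulo one, so $V(f_\vartheta)=1$. The numbers $w_{ij}=\int\exp(2\pi\mathrm i(x+y))\,d\mu_{ij}$ lie in the unit disc. If $p_i$ are the row sums, then
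\begin{equation*}
 S(f_\vartheta)\le\sum_ip_i\max_j\operatorname{Im}\big(\exp(\mathrm i\vartheta)w_{ij}\big).
\end{equation*}
By Cauchy's formula, the mean of the $i$-th maximum over $\vartheta$ is the perimeter of the convex hull of $w_{i1},\dots,w_{in}$, divided by $2\pi$. This perimeter is at most $2n\sin(\pi/n)$, that of the regular inscribed $n$-gon. \qed
\end{proof}

This example gives no barrier for general linear schemes. On the plane spanned by the $f_\vartheta$, the functional $V$ is the support function of a disc. Linear programs of size $m$ approximate it with an error exponentially small in $m$, by a construction of Ben-Tal and Nemirovski \cite{btn}.

\subsection{Payoffs with a Kink}

Many contracts depend on which of two quantities is the larger. Examples are exchange options and options on the minimum of two assets; see \cite{tank} for model-free bounds on two-asset options. If the marginal distributions agree, the integrand has a kink on the diagonal. We therefore consider the functions
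\begin{equation}\label{kink}
 f(x,y)=f_1(x,y)+|x-y|\,f_2(x,y),\qquad\|f_1\|_s\le1,\quad\|f_2\|_s\le1,
\end{equation}
with smooth $f_1,f_2$. The position of the kink is fixed, so a scheme may be adapted to it.

\begin{theorem}
For all integers $s,K\ge1$ and every $\delta>0$ there is $c>0$ such that every linear scheme for the functions \eqref{kink}, with at most $m$ equations and $m^K$ variables, has worst-case error at least $c\,m^{-3-\delta}$ on this class.
\end{theorem}

\begin{proof}
We follow the proof of Theorem \ref{main}, replacing the factor $(y-x)^2$ in \eqref{frho} by $|y-x|$ and taking $\tau=\theta^2h^2$. After division by a constant times $\nu^s$, the new integrand has the form \eqref{kink}. The lower bound of Lemma \ref{embed} is unchanged.

For the upper bound, let $\theta$ be small and form $\varphi,\psi$ from the rewards $\rho(e)+\theta^2$. Since $\tau\theta^2=\tau^2/h^2$, inequality \eqref{piece} for these rewards states that
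\begin{equation*}
 r_e(x)-(y-x-d_e)^2\le\varphi(x)-\varphi(y)+\psi(x)
\end{equation*}
for the original functions $r_e$. Moreover $\Lambda=2\theta^2h\le1$, so $-|y-x|\le\varphi(x)-\varphi(y)$. Every tour has $L+3$ arcs. By \eqref{dual}, the extremal value is thus at most
\begin{equation*}
 \kappa\tau h\big(1+\theta H^*(\lambda)+(L+3)\theta^2\big)^{3/2}.
\end{equation*}
Hence \eqref{expand} holds with the new value of $\tau$. The rest of the proof bounds the error from below by a constant times $h^3\nu^{-s}$. By \eqref{sizes} this is at least $c\,m^{-3-\delta}$ if $\gamma$ is small enough. \qed
\end{proof}

\section{Conclusions}

For smooth integrands, the assignment method can be improved from first to second order, and stable local rules go no further in the worst case. Giving up locality, and even the assignment structure, does not lead to methods of arbitrarily high order. Linear schemes with polynomially many variables have order at most four in the number of equations, although the values of $f$ on the grid determine $V(f)$ far more accurately.\\

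It remains open where between two and four the best order of linear schemes lies. Our bounds do not cover methods whose constraints depend on the integrand, such as adaptive refinement, nor semidefinite programs such as those of \cite{mn}.

\begin{thebibliography}{99}

\bibitem{fial}
Fialov\'a, J., Strauch, O.:
On two-dimensional sequences composed by one-dimensional uniformly distributed sequences.
Unif. Distrib. Theory, {\bf 6}(1), 101--125, (2011)

\bibitem{tchen}
Tchen, A.H.:
Inequalities for distributions with given marginals.
Ann. Probab., {\bf 8}, 814--827, (1980)

\bibitem{hi}
Hofer, M., Iac\`o, M.R.:
Optimal bounds for integrals with respect to copulas and applications.
J. Optim. Theory Appl., {\bf 161}(3), 999--1011, (2014)

\bibitem{itt}
Iac\`o, M.R., Thonhauser, S., Tichy, R.F.:
Distribution functions, extremal limits and optimal transport.
arXiv:1502.06839, (2015)

\bibitem{prei}
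Preischl, M.:
Bounds on integrals with respect to multivariate copulas.
arXiv:1606.08661, (2016)

\bibitem{acel}
Alfonsi, A., Coyaud, R., Ehrlacher, V., Lombardi, D.:
Approximation of optimal transport problems with marginal moments constraints.
Math. Comp., {\bf 90}, 689--737, (2021)

\bibitem{mn}
Mula, O., Nouy, A.:
Moment-SoS methods for optimal transport problems.
arXiv:2211.10742, (2022)

\bibitem{tsk}
Ta\c{s}kesen, B., Shafieezadeh-Abadeh, S., Kuhn, D.:
Semi-discrete optimal transport: hardness, regularization and numerical solution.
arXiv:2103.06263, (2021)

\bibitem{ab}
Altschuler, J.M., Boix-Adser\`a, E.:
Hardness results for multimarginal optimal transport problems.
arXiv:2012.05398, (2020)

\bibitem{yan}
Yannakakis, M.:
Expressing combinatorial optimization problems by linear programs.
J. Comput. System Sci., {\bf 43}(3), 441--466, (1991)

\bibitem{bfps}
Braun, G., Fiorini, S., Pokutta, S., Steurer, D.:
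Approximation limits of linear programs (beyond hierarchies).
Math. Oper. Res., {\bf 40}(3), 756--772, (2015)

\bibitem{clrs}
Chan, S.O., Lee, J.R., Raghavendra, P., Steurer, D.:
Approximate constraint satisfaction requires large LP relaxations.
J. ACM, {\bf 63}(4), Article 34, (2016)

\bibitem{grig}
Grigoriev, D.:
Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity.
Theoret. Comput. Sci., {\bf 259}, 613--622, (2001)

\bibitem{pv}
Pokutta, S., Van Vyve, M.:
A note on the extension complexity of the knapsack polytope.
Oper. Res. Lett., {\bf 41}(4), 347--350, (2013)

\bibitem{kst}
K\H{o}v\'ari, T., S\'os, V.T., Tur\'an, P.:
On a problem of K. Zarankiewicz.
Colloq. Math., {\bf 3}, 50--57, (1954)

\bibitem{ar}
Alon, N., Roichman, Y.:
Random Cayley graphs and expanders.
Random Structures Algorithms, {\bf 5}(2), 271--284, (1994)

\bibitem{btn}
Ben-Tal, A., Nemirovski, A.:
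On polyhedral approximations of the second-order cone.
Math. Oper. Res., {\bf 26}(2), 193--205, (2001)

\bibitem{tank}
Tankov, P.:
Improved Fr\'echet bounds and model-free pricing of multi-asset options.
J. Appl. Probab., {\bf 48}, 389--403, (2011)

\end{thebibliography}

\end{document}
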